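# On the consensus gain and the number of anchors needed for Nash equilibrium seeking under partial information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong the Laplacian feedback must be for Heavy Anchor dynamics, and their higher-order versions, to reach a Nash equilibrium under partial-decision information. The games are unconstrained, with an $\ell$-Lipschitz, $R$-inverse Lipschitz, $\mu$-hypomonotone pseudo-gradient, and $\kappa=\ell R$. The graph is undirected and connected, with largest effective resistance $d_G$. We consider all continuous-time schemes that pass the sum of the gradient and Laplacian terms through one common strictly proper scalar filter, with an integrator and at most $m\ge1$ further states. The least gain $c_m^*$ at which such a scheme solves the whole class satisfies $1+c_m^*/(\ell d_G)\asymp\kappa^{1/(2m)}$ for monotone games. The exponent becomes $1/(2m+1)$ for $1/R$-strongly monotone games, and $1/(2m-1)$ when $\mu R\in(0,1)$ is fixed. The constants are independent of $m$, $\kappa$ and the graph. The lower bound combines a degree bound for rational loops with smooth games that have periodic orbits. A bank of $m$ anchors attains it, with global exponential convergence.

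## I. Introduction

Players in a networked game often cannot observe the actions on which their costs depend. In this *partial-decision information* setting, a common remedy is for each player to estimate the whole action profile and to correct the estimate by Laplacian feedback. The gain $c$ of this feedback measures how much faster communication must act than the gradient.

For strongly monotone games, the usual sufficient condition asks that $c/\ell$ grow linearly with the condition number $\kappa$, e.g. [2]. The accelerated discrete-time method of [3] has a step-size restriction of the same order in $\kappa$. Its extension to merely monotone games on bounded sets has a sublinear rate [4].

Gadjov and Pavel [1] introduced Heavy Anchor, in which every estimate is attracted to a low-pass filtered copy of itself. They proved convergence in hypomonotone, inverse Lipschitz games with $\mu R<1$. Their gain condition also grows at least linearly in $\kappa$, and they describe it as conservative. These works leave open what gain is necessary, and whether more filter states can reduce it.

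*Contributions.* We answer both questions up to constant factors, for schemes that apply one common linear filter to the sum of the gradient and Laplacian terms. Let $\nu=\mu R\in[-1,1)$, where negative $\mu$ means strong monotonicity, and define

$$
\Theta_m=\begin{cases}\max\{\kappa^{1/(2m)},\ (\nu\kappa)^{1/(2m-1)}\},&\nu\ge0,\\[2pt] \min\{\kappa^{1/(2m)},\ (\kappa/|\nu|)^{1/(2m+1)}\},&\nu<0.\end{cases}\tag{1}
$$

Theorem 1 shows that every such scheme with at most $m$ auxiliary states per coordinate needs $1+c/(\ell d_G)\gtrsim\Theta_m$. The filter need not be passive or stable. Theorem 2 shows that a suitably tuned bank of $m$ anchors converges exponentially once $c\ge C\ell d_G\Theta_m$, where $C$ depends only on an upper bound $\bar\nu<1$ for $\nu$.

For Heavy Anchor itself ($m=1$), the sharp orders are therefore $\kappa^{1/3}$ when $\nu=-1$, $\kappa^{1/2}$ when $\nu=0$, and $\kappa$ for fixed $\nu\in(0,1)$. A gain independent of $\kappa$ takes order $\log\kappa$ anchors. We also show that, on the complete graph, quadratic monotone games do not exhibit this obstruction.

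Several of our tools have classical sources. Geometrically spaced filters are the standard approximation [6] to Bode's constant-phase loop [5]. The convergence proof uses even Zames–Falb multipliers [7], exponential weights as in [8], the continuation method of [9], and Datko's integral argument [10]. The lower bound uses Hermite's criterion [11] and integrates a logarithmic derivative, in the spirit of arc-length bounds for rational functions [12]. Qualitative limitations of higher-order learning in finite games are given in [13].

Sections II and III fix the setting. Section IV proves the lower bound and Section V the matching convergence result. Section VI treats quadratic games, and Section VII concludes. Three technical lemmas are proved in the Appendix.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\mathfrak j=\sqrt{-1}$, and $\succ,\succeq$ for the order on Hermitian matrices. A polynomial is Hurwitz if all its roots have negative real part. The symbols $\gtrsim$ and $\asymp$ hide constant factors.

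## II. Background

### A. Monotone Operators

A map $F$ is $\ell$-Lipschitz, $R$-inverse Lipschitz and $\mu$-hypomonotone if, for all $x,y$,

$$
R^{-1}|x-y|\le|F(x)-F(y)|\le\ell|x-y|,\qquad \langle F(x)-F(y),x-y\rangle\ge-\mu|x-y|^2. \tag{2}
$$

Such a map is a bijection of $\mathbb R^n$: it is injective, and its range is closed and, by invariance of domain, open.

### B. Hermite's Criterion

Let $P$ be a complex polynomial of degree at most $m+1$. Put $P^\#(s)=\overline{P(-\bar s)}$ and $\mathsf v(s)=(1,s,\dots,s^m)^T$. A Hermitian matrix $H_P$ is defined by

$$
\mathsf v(z)^*H_P\,\mathsf v(s)=\frac{\overline{P(z)}P(s)-\overline{P^\#(z)}P^\#(s)}{\bar z+s}. \tag{3}
$$

If $\deg P=m+1$, then $P$ is Hurwitz if and only if $H_P\succ0$ [11].

### C. Graph Theory

Let $L$ be the Laplacian of a connected, undirected, weighted graph on $N\ge2$ nodes. Denote its eigenvalues by $0<\lambda_2\le\dots\le\lambda_N$ and its pseudoinverse by $L^+$. The largest effective resistance [14] is

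$$d_G=\max_{i,j}\,(e_i-e_j)^TL^+(e_i-e_j).$$

For $z\in\mathbb R^N$ with mean $z_{\rm av}$,

$$
L^+_{ii}\le d_G,\qquad \frac1{N\lambda_2}\le d_G\le\frac2{\lambda_2},\qquad |z_i-z_{\rm av}|^2\le d_G\,z^TLz. \tag{4}
$$

The first inequality follows by convexity, since $e_i-\mathbf 1/N$ is the average of the vectors $e_i-e_j$. The middle ones follow from $\|L^+\|=1/\lambda_2\le\operatorname{tr}L^+$. The last follows from the first by Cauchy–Schwarz.

## III. Problem Setup

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$ and has cost $J_i(x)$. The pseudo-gradient is $F=\operatorname{col}(F_i)$, with $F_i=\nabla_{x_i}J_i$. The players communicate over a fixed graph as in Section II-C.

**Assumption 1.** Each $J_i$ is $C^1$, and is convex and radially unbounded in $x_i$.

**Assumption 2.** $F$ satisfies (2), with $\kappa=\ell R\ge1$ and $\nu=\mu R\in[-1,1)$.

Let $\Gamma(\ell,R,\mu)$ be the class of these games, with arbitrary action dimensions. Each has a unique Nash equilibrium (NE) $x^*$, the zero of $F$. The case $\nu=-1$ consists of the $\ell$-Lipschitz, $1/R$-strongly monotone games.

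Player $i$ holds an estimate $\mathbf x^i\in\mathbb R^n$ whose $i$th block is its own action. As in [1], let $\mathbf x=\operatorname{col}(\mathbf x^i)$, $\mathcal R\mathbf x=\operatorname{col}(\mathbf x^i_i)$, $\mathbf F(\mathbf x)=\operatorname{col}(F_i(\mathbf x^i))$ and $\mathbf L=L\otimes I_n$. For $c>0$ set

$$\mathbf F_c(\mathbf x)=\mathcal R^T\mathbf F(\mathbf x)+c\mathbf L\mathbf x .$$

### A. Proposed Algorithm

We attach $m\ge1$ anchors to each estimate:

$$
\dot{\mathbf x}=-\mathbf F_c(\mathbf x)-\sum_{k=1}^m\beta_k(\mathbf x-\mathbf r_k),\qquad \dot{\mathbf r}_k=\alpha_k(\mathbf x-\mathbf r_k). \tag{HA$_m$}
$$

The anchors are stored locally and are never transmitted. For $m=1$ these are the dynamics of [1].

### B. Connections to Other Dynamics

The lower bound applies to a larger family.

**Definition 1.** A *scheme of order $m$* is given by coprime real polynomials $p,q$ with $\deg q<\deg p\le m+1$ and $p(0)=0$. Each coordinate of $\mathbf x$ is the output of a minimal realization of $q/p$, driven by the same coordinate of $-\mathbf F_c(\mathbf x)$. The scheme *solves* a game if $\mathcal R\mathbf x(t)\to x^*$ from every initial state.

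The dynamics (HA$_m$) correspond to $p/q=s+\sum_k\beta_ks/(s+\alpha_k)$. Gradient play, heavy-ball dynamics and filtered derivative action on $\mathbf F_c$ are also included. Methods that filter the gradient and Laplacian terms differently, transmit further variables, or vary their gains in time are not included.

Let $c_m^*$ be the infimum of the gains at which some scheme of order $m$ solves every game in $\Gamma(\ell,R,\mu)$. The scheme may depend on $\ell,R,\mu,c$ and the graph.

## IV. Lower Bound under Partial Information

We show that a successful scheme must keep a phase margin over a wide range of loop gains. The first lemma bounds how wide this range can be for a filter of given order.

**Lemma 1.** Let $p,q$ be as in Definition 1. Let $0<\epsilon\le\frac14$, $0\le\epsilon_1\le\frac14$ and $0<\rho_1\le\rho_2$. Suppose that $p-wq$ is Hurwitz for every $w$ in

$$E=\{w\in\mathbb C:\ \rho_1\le|w|\le\rho_2,\ \operatorname{Re}w\le\epsilon|w|+\epsilon_1\rho_1\}.$$

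Then

$$
\frac{\rho_2}{\rho_1}\,\epsilon^{2m-1}(\epsilon+\epsilon_1)\le(400e^{2\pi})^{2m}. \tag{5}
$$

The second lemma constructs games that convert the disagreement between two players' estimates into a loss of phase.

**Lemma 2.** There are absolute constants $\delta,\eta\in(0,\frac12]$ with the following property. Let $c>0$ and $\varepsilon=\big(1+16c/(\ell d_G)\big)^{-1}$. Suppose that $v\in\mathbb C$ satisfies

$$
4/R\le|v|\le\delta\ell,\qquad\operatorname{Re}v\le\eta\varepsilon|v|+\mu, \tag{6}
$$

and put $w=(1-\varepsilon)v/N$. Then there are a $C^\infty$ game in $\Gamma(\ell,R,\mu)$, with actions in $\mathbb R^2\cong\mathbb C$, and a vector $\mathbf x_0$ such that

$$
x^*=0,\qquad F(e^{\mathfrak j\vartheta}x)=e^{\mathfrak j\vartheta}F(x)\ \ \forall\vartheta,x,\qquad \mathbf F_c(\mathbf x_0)=-w\mathbf x_0,\qquad\mathcal R\mathbf x_0\ne0.
$$

If $v$ is real and negative, the game can be taken quadratic.

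Both lemmas are proved in the Appendix.

**Theorem 1.** There is an absolute constant $C_0$ such that the following holds on every connected undirected graph. If a scheme of order $m\ge1$ with gain $c>0$ solves every $C^\infty$ game in $\Gamma(\ell,R,\mu)$ with two-dimensional actions, then

$$1+\frac{16c}{\ell d_G}\ge\frac{\Theta_m}{C_0}.$$

*Proof.* Take $\varepsilon,\delta,\eta$ from Lemma 2. Put $\epsilon=\eta\varepsilon/2$, $\rho_2=\delta\ell$ and

$$
(\rho_1,\epsilon_1)=\begin{cases}(4/R,\ \nu/4),&\nu\ge0,\\ (\max\{4/R,\,|\mu|/\epsilon\},\ 0),&\nu<0.\end{cases}
$$

We claim that (5) holds. This is trivial if $\rho_2<\rho_1$, so assume otherwise. The set $E$ is connected, and all $v\in E$ satisfy (6). Let $\tilde q=(1-\varepsilon)q/N$.

Suppose that $p-v\tilde q$ has a root $\mathfrak j\omega$ for some $v\in E$. By coprimality, $(q/p)(\mathfrak j\omega)=1/w$. In the game of Lemma 2, the signal $\mathbf x(t)=e^{\mathfrak j\omega t}\mathbf x_0$ satisfies $-\mathbf F_c(\mathbf x(t))=w\mathbf x(t)$. It is therefore a trajectory of the scheme, and its actions do not tend to $0$. This contradicts the hypothesis.

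Next take $v=-\rho_2$ and the quadratic game of Lemma 2. A root $s_0$ of $p-v\tilde q$ with $\operatorname{Re}s_0\ge0$ would give the trajectory $\operatorname{Re}(e^{s_0t})\mathbf x_0$, whose actions again do not tend to $0$.

Thus $p-v\tilde q$ is Hurwitz at one point of $E$ and has no imaginary root anywhere on $E$. Its leading coefficient does not depend on $v$, so it is Hurwitz throughout $E$. Lemma 1 gives (5).

For $\nu\ge0$, (5) bounds both $\kappa\epsilon^{2m}$ and $\nu\kappa\epsilon^{2m-1}$ by $16\delta^{-1}(400e^{2\pi})^{2m}$. For $\nu<0$, it bounds the smaller of $\kappa\epsilon^{2m}$ and $\kappa\epsilon^{2m+1}/|\nu|$ by the same quantity. Taking roots gives $\varepsilon\Theta_m\le C_0$. ∎

## V. Convergence under Partial Information

Fix $\bar\nu\in[\frac12,1)$ and assume $\nu\le\bar\nu$. The following constants depend only on $\bar\nu$, and we have not optimized them:

$$
\tau=\frac{1-\bar\nu}{10},\quad A_0=\frac4\tau,\quad A=\frac{130A_0}\tau,\quad D=\frac{\sqrt A}\tau,\quad C_1=\frac{18}{\sqrt{1-\bar\nu^2}} .
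$$

Put $\theta=C_1\Theta_m$ and, with $1/0=\infty$,

$$
b_1=\begin{cases}\min\{\theta,\max\{1,1/(2\nu)\}\},&\nu\ge0,\\ \max\{\theta,|\nu|\theta^2\},&\nu<0.\end{cases}
$$

For $k=1,\dots,m$ choose

$$
b_k=\theta^{2(k-1)}b_1,\qquad a_k=\frac{b_k}{D^{m+1-k}},\qquad\beta_k=\frac{b_k}{NR},\qquad\alpha_k=\frac{a_k}{NR}. \tag{7}
$$

Then $b_1\ge1$, and (1) gives $\Omega:=\theta b_m\ge C_1\kappa/2$.

We first bound the gradient error caused by disagreement.

**Lemma 3.** Let $F$ be $\ell$-Lipschitz and $\xi=\frac1N\sum_i\mathbf x^i$. Then

$$|\mathbf F(\mathbf x)-F(\xi)|\le2\ell\sqrt{d_G}\,|\mathbf L^{1/2}\mathbf x|.$$

*Proof.* Let $\mathbf y^i=F(\mathbf x^i)$, with mean $y$. Apply (4) to each coordinate of block $i$ at node $i$, and sum over $i$. This gives

$$|\mathbf F(\mathbf x)-y|^2\le d_G\,\mathbf y^T\mathbf L\mathbf y\le d_G\ell^2\,\mathbf x^T\mathbf L\mathbf x,$$

where the second inequality holds edge by edge. Also $|y-F(\xi)|\le\ell\max_i|\mathbf x^i-\xi|\le\ell\sqrt{d_G}|\mathbf L^{1/2}\mathbf x|$. ∎

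For $\sigma\ge0$ and a signal $y$ that vanishes for $t<0$, let $\hat y(\omega)$ be its Laplace transform at $-\sigma+\mathfrak j\omega$. Frequency integrals are taken with respect to $d\omega/2\pi$, so that

$$\|y\|_\sigma^2:=\int_0^\infty e^{2\sigma t}|y|^2dt=\int|\hat y|^2 .$$

Let $\chi_a(\omega)=\omega^2/(\omega^2+a^2)$. We call a finite sum $M_0+\sum_kM_k\chi_{a_k}$ *$\sigma$-admissible* if $M_k\ge0$, $a_k>2\sigma$ and $M_0\ge2\sigma^2\sum_kM_k/a_k^2$.

**Lemma 4.** Let $\|y\|_\sigma<\infty$, and let $Q$ be a Hermitian form with $Q(y(t)-y(t'))\ge0$ for all $t,t'\in\mathbb R$. Then $\int M\,Q(\hat y)\ge0$ for every $\sigma$-admissible $M$.

*Proof.* Taking $t'<0$ gives $\int Q(\hat y)\ge0$. Taking $t'=t+h$ gives $\int|1-e^{(-\sigma+\mathfrak j\omega)h}|^2Q(\hat y)\ge0$. The claim follows because

$$
\frac a2\int_0^\infty|1-e^{(-\sigma+\mathfrak j\omega)h}|^2e^{-(a-\sigma)h}dh=\chi_a(\omega)+\frac{\sigma^2}{a^2-\sigma^2},
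$$

and the last term is at most $2\sigma^2/a^2$. ∎

We now specify the multipliers. Define

$$
G(s)=s+\sum_{k=1}^m\frac{b_ks}{s+a_k},\qquad\Delta=\frac\tau{10}\Big(\frac1\theta+|\nu|\Big),\qquad\sigma_0=\frac\Delta{8D^m},
$$

$$
Y=\sum_{k=2}^mb_k\chi_{a_k}+b_m\chi_\Omega,\qquad M=(1+4\tau)b_1+A\theta^2Y,\qquad P=A_0\Big(\chi_\Omega+\frac{2\sigma^2}{\Omega^2}\Big),
$$

and write $G_\sigma=G(-\sigma+\mathfrak j\omega)$.

**Lemma 5.** Let $0\le\sigma\le\sigma_0$. Then $M$ and $P$ are $\sigma$-admissible, and $\operatorname{Re}G_\sigma\ge-\Delta$. Moreover,

$$\Psi:=M(\operatorname{Re}G_\sigma-\nu)+1-|G_\sigma|^2+P(|G_\sigma|^2-\Omega^2)$$

satisfies $2A^2\Psi\ge1+|G_\sigma|^2+M^2/\theta^2$ for all $\omega$.

The proof is deferred to the Appendix.

**Theorem 2.** There is a constant $C_2$, depending only on $\bar\nu$, such that the following holds on every connected undirected graph. Let $-1\le\nu\le\bar\nu$ and $m\ge1$, choose $\alpha_k,\beta_k$ by (7), and let

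$$c\ge C_2\,\ell d_G\,\Theta_m .$$

Then, for every game in $\Gamma(\ell,R,\mu)$, the equilibrium $\mathbf x=\mathbf r_1=\dots=\mathbf r_m=\mathbf 1\otimes x^*$ of (HA$_m$) is globally exponentially stable, with rate at least

$$\frac{\Theta_m^{-1}+|\nu|}{C_2D^mNR}.$$

*Proof.* Translate $x^*$ to $0$, replace $(F,c)$ by $(RF,Rc)$, and measure time in units of $NR$. Then $(\ell,R,\mu)=(\kappa,1,\nu)$, and the state $\mathbf w=(\mathbf x,\mathbf r_1,\dots,\mathbf r_m)$ obeys

$$
\dot{\mathbf x}=-N\mathbf F_c(\mathbf x)-\sum_kb_k(\mathbf x-\mathbf r_k),\qquad\dot{\mathbf r}_k=a_k(\mathbf x-\mathbf r_k). \tag{8}
$$

It suffices to obtain the rate $\sigma_0$ for (8).

Put $\ell'=C_1\kappa/2\le\Omega$. Let $\mathcal F$ be the set of maps with $F(0)=0$ that satisfy (2) with constants $(\ell',1,\nu)$. Below, $C$ depends only on $\bar\nu$. The constant $K$ may depend on all the parameters, but not on $F\in\mathcal F$, on $\sigma\in[0,\sigma_0]$, or on the solution.

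*Step 1: an a priori bound.* We show that, for $F\in\mathcal F$ and $\sigma\in[0,\sigma_0]$,

$$
\|\mathbf w\|_\sigma<\infty\quad\Longrightarrow\quad\|\mathbf w\|_\sigma\le K|\mathbf w_0|,\qquad \mathbf w_0:=\mathbf w(0). \tag{9}
$$

Multiply the solution by $\min\{t,1\}$ and keep the same names. The new signal starts at zero. It solves (8) with additive inputs that are supported in $[0,1]$ and bounded by $K|\mathbf w_0|$. With $f=\mathbf F(\mathbf x)$, eliminating the anchors gives

$$
(G_\sigma I+Nc\mathbf L)\hat{\mathbf x}=-N\mathcal R^T\hat f+\hat{\mathbf d},\qquad\|\mathbf d\|_\sigma\le K|\mathbf w_0|. \tag{10}
$$

Averaging over the players gives $G_\sigma\hat\xi=-\hat f+\hat d_{\rm av}$.

By (4), $Nc\lambda_2\ge c/d_G\ge1$. Hence Lemma 5 gives $|G_\sigma+Nc\lambda_k|\ge Nc\lambda_k/2$ for $k\ge2$. In (10), $f_i$ drives only the estimates of block $i$, and only at node $i$. Expanding in eigenvectors of $L$, its contribution to $\mathbf L^{1/2}\hat{\mathbf x}$ has squared norm at most $4L^+_{ii}|\hat f_i|^2/c^2$. Therefore

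$$
\|\mathbf L^{1/2}\mathbf x\|_\sigma\le\frac{2\sqrt{d_G}}c\|f\|_\sigma+K|\mathbf w_0|. \tag{11}
$$

Let $\phi=F(\xi)$. Lemma 3 and (11) give

$$
\hat\phi=-G_\sigma\hat\xi+\hat e,\qquad\|e\|_\sigma\le\frac{4\ell'd_G}c\Big(\int|G_\sigma\hat\xi|^2\Big)^{1/2}+K|\mathbf w_0|. \tag{12}
$$

Apply Lemma 4 to $(\xi,\phi)$ for each of the three inequalities in (2), and add:

$$
0\le\int\Big[M\big(\operatorname{Re}\hat\xi^*\hat\phi+\nu|\hat\xi|^2\big)+\big(|\hat\phi|^2-|\hat\xi|^2\big)+P\big(\Omega^2|\hat\xi|^2-|\hat\phi|^2\big)\Big].
$$

Let $\mathcal I^2=\int\Psi|\hat\xi|^2$, which is finite because $\hat\xi$ and $G_\sigma\hat\xi$ are square integrable. Substitute (12), and use $|1-P|\le2A_0$ and Lemma 5:

$$
\mathcal I^2\le\int\Big[M|\hat e||\hat\xi|+2A_0\big(|\hat e|^2+2|\hat e||G_\sigma\hat\xi|\big)\Big]\le C\theta\|e\|_\sigma\mathcal I+C\|e\|_\sigma^2 .
$$

It follows that

$$\mathcal I\le C\theta\|e\|_\sigma\le\frac{C\theta\ell'd_G}{c}\,\mathcal I+K|\mathbf w_0|.$$

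For $C_2$ large, the coefficient of $\mathcal I$ on the right is at most $\frac12$, so $\mathcal I\le K|\mathbf w_0|$. This bounds $\xi$ and $f$, then $\mathbf x$ by (11), and finally the anchors. Thus (9) holds.

*Step 2: a path to a linear map.* Let $F$ be the given pseudo-gradient. Put $\nu_+=\max\{\nu,0\}$, $T=F+\nu_+\mathrm{Id}$ and $h_*=C_1/6$. Consider

$$
hT-\nu_+\mathrm{Id}\quad(1\le h\le h_*),\qquad\text{followed by}\qquad(1-h)h_*T+(3h-\nu_+)\mathrm{Id}\quad(0\le h\le1).
$$

These maps are $\nu$-hypomonotone and $\ell'$-Lipschitz. To check the inverse Lipschitz bound, let $u=x-y$ and $z=T(x)-T(y)$. Then

$$\langle z,u\rangle\ge0,\qquad|z|^2-2\nu_+\langle z,u\rangle\ge(1-\nu_+^2)|u|^2 .$$

This gives $|hz-\nu_+u|\ge|u|$ for $h\ge1$. It also gives $h_*|z|\ge3|u|$, so $|(1-h)h_*z+3hu|\ge2|u|$ for $h\in[0,1]$.

We thus have a path $F_\lambda\in\mathcal F$ from $F_0=(3-\nu_+)\mathrm{Id}$ to $F_1=F$, with $|F_\lambda(x)-F_{\lambda'}(x)|\le K|\lambda-\lambda'||x|$.

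*Step 3: continuation.* Let $\mathcal S$ be the set of $(\lambda,\sigma)\in[0,1]\times[0,\sigma_0]$ for which some $t_*>0$ satisfies $e^{\sigma t_*}|\mathbf w(t_*)|\le\frac12|\mathbf w(0)|$ along all solutions of (8) with $F_\lambda$.

For $F_0$, the map $\mathbf F_c$ is linear, symmetric and positive definite. So $|\mathbf x|^2+\sum_k(b_k/a_k)|\mathbf r_k|^2$ is a strict Lyapunov function, and $(0,0)\in\mathcal S$.

The set $\mathcal S$ is relatively open. Indeed, Grönwall's inequality gives the factor $0.7$ at nearby parameters, and we then double $t_*$.

On $\mathcal S$, all solutions have finite weighted norm and hence obey the bound in (9). By Fatou's lemma, that bound also holds at limit points of $\mathcal S$. At such a point, apply it from a time $t\le t_*-1$. Together with Grönwall's inequality, this gives

$$
e^{2\sigma t_*}|\mathbf w(t_*)|^2\le K\int_{t_*-1}^{t_*}e^{2\sigma t'}|\mathbf w(t')|^2dt'\le Ke^{2\sigma t}|\mathbf w(t)|^2 .
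$$

Integrating over $t$ yields $(t_*-1)e^{2\sigma t_*}|\mathbf w(t_*)|^2\le K|\mathbf w(0)|^2$. Taking $t_*$ large shows that $\mathcal S$ is closed. By connectedness, $(1,\sigma_0)\in\mathcal S$. ∎

**Corollary 1.** Let $-1\le\nu\le\bar\nu$.

1. $1+c_m^*/(\ell d_G)\asymp\Theta_m$, with constants depending only on $\bar\nu$.
2. Let $c=B\ell d_G$ with $B>C_2$. The least order $m\ge1$ of a scheme that solves all of $\Gamma(\ell,R,\mu)$ satisfies
$$\frac{\log\kappa}{2\log(C_0(1+16B))}-\frac12\le m\le\Big\lceil\frac{\log\kappa}{2\log(B/C_2)}+\frac12\Big\rceil .$$
3. No scheme of finite order, at any fixed gain, solves all smooth, strongly monotone, $\ell$-Lipschitz games.

*Proof.* Part 1 combines the two theorems. For part 2, use $\kappa^{1/(2m+1)}\le\Theta_m\le\kappa^{1/(2m-1)}$. For part 3, take $\nu=-1$ and let $R\to\infty$ in Theorem 1. ∎

**Remark 1.** For $\nu=-1$ and fixed $m$, the rate in Theorem 2 is of order $1/(NR)$. Gradient play $\dot{\mathbf x}=-\mathbf F_c(\mathbf x)$ has rate at most $1/(NR)$ for $F=\mathrm{Id}/R$ at every gain, as the Rayleigh quotient on the consensus subspace shows. In this case the smaller gain costs only a constant factor in worst-case speed.

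**Remark 2.** For $\mu\ge0$, the condition of [1, Theorem 3] always implies $c\lambda_2>NR\ell^2/8$, and hence $c>N\ell d_G\kappa/16$. Indeed, in the notation of [1], bounding $\det\Phi$ by the product of its diagonal entries gives

$$\frac{c\lambda_2}{\ell^2}>\frac1{4\beta}+\frac{L_{\mathcal J}^2}{4\alpha(1-\kappa_{\mathcal J})}.$$

If $\beta NR\le1$, the first term suffices. Otherwise $L_{\mathcal J}^2\ge\frac12$, $\alpha\le\beta$ and $1-\kappa_{\mathcal J}\le1/(\beta NR)$, so the second term suffices. Theorem 2 replaces the factor $N\kappa$ by $\Theta_m$.

## VI. Quadratic Games

The conditions in [1] are milder for quadratic games than for general ones. On the complete graph with unit weights, where $d_G=2/N$, such a gap is unavoidable.

**Proposition 1.** On this graph, consider a quadratic game whose pseudo-gradient is monotone, invertible and $\ell$-Lipschitz. Then (HA$_1$) with $\alpha_1=\beta_1=2\ell$ converges exponentially whenever $c>9\ell d_G$.

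*Proof.* Write $F(x)=Q(x-x^*)$. The block diagonal part $Q_d$ of $Q$ is symmetric and positive semidefinite.

Suppose that $s$ is a closed-loop eigenvalue with $\operatorname{Re}s\ge0$. Put $k=2\ell s/(s+2\ell)$ and $w=s+k$. Then $-w$ is an eigenvalue of the linear part of $\mathbf F_c$. Since $Q$ is invertible, $w\ne0$. Since $\mathbf F$ is $\ell$-Lipschitz and $\mathbf L\succeq0$, we have $0\le\operatorname{Re}k\le\operatorname{Re}w\le\ell$.

Let $f\ne0$ be the image of the eigenvector under the linear part of $\mathbf F$. From $(wI+cL)^{-1}=(I+c\mathbf 1\mathbf 1^T/w)/(w+cN)$ we obtain

$$w(w+cN)f+wQ_df+cQf=0 .$$

Multiplying by $f^*$ and taking real parts gives $cN\operatorname{Re}w\le|w|^2$.

On the other hand, $\operatorname{Re}k\le\ell$ implies $|s+2\ell|\le4\ell$, so $|s|\le2|k|$. Also $|k|^2\le2\ell\operatorname{Re}k$. Hence $0<|w|^2\le9|k|^2\le18\ell\operatorname{Re}w$, which contradicts $cN>18\ell$. ∎

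On this graph, one anchor therefore handles quadratic monotone games with a gain independent of $\kappa$. For smooth monotone games, Theorem 1 requires a gain of order $\ell d_G\sqrt\kappa$ as $\kappa\to\infty$, for every choice of $\alpha_1,\beta_1$. No Lyapunov argument can close this gap.

## VII. Conclusion

For schemes that apply a common linear filter to the gradient and Laplacian terms, we determined the trade-off between filter order and consensus gain up to constant factors. The result holds on every connected undirected graph, for $\mu R$ bounded away from $1$, and a bank of first-order anchors attains it. We did not treat directed graphs, constraints or discrete time, and we did not determine the sharp dependence on $1-\mu R$.

## Appendix

### Proof of Lemma 1

If $\deg p=1$, then $p-\mathfrak j\rho_1q$ has an imaginary root, so $\deg p\ge2$. Since (5) weakens as $m$ grows, we may assume $\deg p=m+1$.

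*Diagonalization.* By (3), there are Hermitian matrices $S,T$ such that

$$
H_{p-wq}=\rho\,\big(U(\rho)-B(\vartheta)\big)\quad\text{for }w=\rho e^{\mathfrak j\vartheta},
$$

where

$$U(\rho)=H_p/\rho+\rho H_q,\qquad B(\vartheta)=S\cos\vartheta+T\sin\vartheta .$$

Let $\rho\in[\rho_1,\rho_2]$ and $\epsilon(\rho)=\epsilon+\epsilon_1\rho_1/\rho$. Hermite's criterion at $w=\pm\mathfrak j\rho$ gives $\pm T\prec U(\rho)$, so $U(\rho)\succ0$. Averaging it over the two points with $\cos\vartheta=\epsilon(\rho)$ gives $\epsilon(\rho)S\prec U(\rho)$. Using also the point $-\rho e^{\mathfrak j\vartheta}$, we obtain

$$
-U(\rho)\prec B(\vartheta)\preceq\frac2{\epsilon(\rho)}U(\rho)\qquad\text{whenever }\cos\vartheta\ge0. \tag{13}
$$

Since $U(\rho_1)\succ0$, one congruence diagonalizes both $H_p$ and $H_q$. In this basis write $U(\rho)=\operatorname{diag}(h_i/\rho+k_i\rho)$.

The matrix $H_p$ is singular, because $p(0)=0$ gives $H_p\mathsf v(0)=0$. The matrix $H_q$ is singular, because $\deg q\le m$ makes its last row vanish in the original basis. No index has $h_i=k_i=0$. Hence at most $m-1$ of the $m+1$ *breakpoints* $\sqrt{|h_i/k_i|}\in[0,\infty]$ lie in $(0,\infty)$.

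*Regular radii.* Put $\Lambda=400/\epsilon$. Call $\rho$ *regular* if

$$\frac{400\rho_1}{\epsilon+\epsilon_1}\le\rho\le\frac{\rho_2}\Lambda$$

and no breakpoint lies in $(\rho/\Lambda,\rho\Lambda)$. With respect to $d\rho/\rho$, the other radii in $[\rho_1,\rho_2]$ have measure at most

$$
\log\frac{400}{\epsilon+\epsilon_1}+(2m-1)\log\Lambda. \tag{14}
$$

Fix a regular $\rho$. Let $V_+$ be spanned by the coordinates with breakpoint at most $\rho/\Lambda$, and $V_-$ by the others. Positivity of $U(\rho)$ gives $k_i>0$ on $V_+$ and $h_i>0$ on $V_-$. With $\rho'=\max\{\rho_1,\rho/\Lambda\}$,

$$
U(\rho')\preceq\frac{4\rho'}\rho U(\rho)\ \text{ on }V_+,\qquad U(\Lambda\rho)\preceq\frac4\Lambda U(\rho)\ \text{ on }V_- .
$$

Regularity gives $\rho'/(\rho\,\epsilon(\rho'))\le1/400$. So (13), applied at $\rho'$ and at $\Lambda\rho$, shows that $B(\vartheta)\preceq0.02\,U(\rho)$ on each of $V_\pm$ when $\cos\vartheta\ge0$.

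Write $\|y\|^2=y^*U(\rho)y$ and $y=y_++y_-$ with $y_\pm\in V_\pm$. The triangle inequality for the positive form $U(\rho)+B(\vartheta)$ gives

$$
0\le y^*\big(U(\rho)+B(\vartheta)\big)y\le1.02\,(\|y_+\|+\|y_-\|)^2\qquad(\cos\vartheta\ge0). \tag{15}
$$

Since $B(\vartheta+\pi)=-B(\vartheta)$, it follows that $|y^*B(\vartheta)y|\le2\|y\|^2$ for every $\vartheta$.

*The measure of the regular radii.* Let $g=p/q$, and suppose that $g(\mathfrak j\omega)=\rho e^{\mathfrak j\vartheta_0}$ with $\rho$ regular. This point is not in $E$, so $\cos\vartheta_0>0$. Let $y$ be $\mathsf v(\mathfrak j\omega)$, expressed in the new basis. Letting $z=s\to\mathfrak j\omega$ in (3) gives

$$
y^*H_{p-wq}\,y=2|q|^2\Big[\operatorname{Re}\frac{q'}q\,|g-w|^2+\operatorname{Re}\big(g'\,\overline{(g-w)}\big)\Big], \tag{16}
$$

with all functions evaluated at $\mathfrak j\omega$.

At $w=g$ this vanishes, so $y^*B(\vartheta_0)y=\|y\|^2$. Then (15) gives $2\|y\|^2\le1.02(\|y_+\|+\|y_-\|)^2$, which forces $\|y_+\|^2\ge0.35\|y\|^2$. Comparing the coefficients of $|w|^2$ in (16) now yields

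$$
2\rho|q|^2\operatorname{Re}\frac{q'}q=\rho\,y^*H_qy\ge0.99\|y_+\|^2-0.01\|y_-\|^2\ge\tfrac14\|y\|^2 .
$$

Next put $w=\rho e^{\mathfrak j\vartheta}$ in (16) and differentiate at $\vartheta=\vartheta_0$:

$$-\rho\,y^*B(\vartheta_0+\pi/2)y=2|q|^2\rho^2\frac d{d\omega}\log|g(\mathfrak j\omega)| .$$

Consequently, whenever $|g(\mathfrak j\omega)|$ is regular,

$$\Big|\frac d{d\omega}\log|g(\mathfrak j\omega)|\Big|\le8\operatorname{Re}\frac{q'}q(\mathfrak j\omega).$$

Because $g(0)=0$ and $g(\infty)=\infty$, every radius equals $|g(\mathfrak j\omega)|$ for some $\omega>0$. Each root of $q$ contributes at most $\pi$ to $\int_{\mathbb R}|\operatorname{Re}(q'/q)|\,d\omega$, and the integrand is even. So the regular radii have measure at most $4\pi m$. Adding (14) proves (5). ∎

### Proof of Lemma 2

All constants in $O(\cdot)$ are absolute, and $\delta$ is chosen last. Number the players so that the effective resistance between $1$ and $2$ is $d_G$. Each player $i\ge3$ gets the cost $\frac\ell2|x_i|^2$, and all estimates of $x_i$ are set to zero. This block satisfies (2), so it remains to construct the game between players 1 and 2.

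*The estimates.* Put $h=d_G/c$ and $u=Nw=(1-\varepsilon)v$. Then $\ell hu/16=\varepsilon v$, so $h|u|\le16\delta\varepsilon$. By (4), $|w|/(c\lambda_2)\le h|u|$. Expanding $W=(wI+cL)^{-1}$ in eigenvectors of $L$ gives

$$W_{ij}=1/u+L^+_{ij}/c+O(\delta h),\qquad|L^+_{ij}|/c\le h .$$

For $i=1,2$ define

$$
f_i=\frac{-2}{W_{ii}+W_{12}},\qquad\zeta_i=\frac{W_{ii}-W_{12}}{W_{ii}+W_{12}},\qquad\zeta=\frac{\zeta_1+\zeta_2}2,\qquad a_\pm=1\pm\frac{\zeta_1-\zeta_2}2 .
$$

Since $L^+_{11}+L^+_{22}-2L^+_{12}=d_G$,

$$
f_i=-u+O(\delta\varepsilon|v|),\quad\tfrac\ell4\zeta=\varepsilon v\,(1+O(\delta)),\quad\zeta=O(\delta\varepsilon),\quad a_\pm=1+O(\delta\varepsilon). \tag{17}
$$

Let player $i$'s estimate of $x_j$ in $\mathbf x_0$ be $-W_{ij}f_j$, for all $i$ and $j=1,2$. Then $\mathbf F_c(\mathbf x_0)=-w\mathbf x_0$ holds provided that

$$
F_1(\mathbf x_0^1)=f_1,\qquad F_2(\mathbf x_0^2)=f_2. \tag{18}
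$$

The action of player 1 is $1+\zeta_1\ne0$.

We use the coordinates $y_\pm=(x_1\pm x_2)/2$ and $F_\pm=(F_1\pm F_2)/2$, which preserve (2). In these coordinates, $\mathbf x_0^1=(a_+,\zeta)$ and $\mathbf x_0^2=(a_-,-\zeta)$.

*The costs.* Fix smooth real cutoffs $\iota_\pm$ on $\mathbb C^2$ that equal $1$ near $(1,\pm1)$. Choose them invariant under $(a,b)\mapsto e^{\mathfrak j\vartheta}(a,b)$, with disjoint compact supports in $\{a\ne0\}$. For $z_\pm\in\mathbb C$ put

$$\psi(a,b)=\sum_\pm\iota_\pm(a,b)\operatorname{Re}(\bar z_\pm b/a).$$

There is an absolute $z_0>0$ such that $|z_\pm|\le z_0$ implies $\|\nabla^2\psi\|\le1/20$ everywhere. Set $\eta=\min\{\frac12,z_0/4\}$ and $\lambda=-v+\eta\varepsilon|v|$, and define

$$
\varphi(y_+,y_-)=\frac\ell8\big(|\zeta|^2|y_+|^2+|y_-|^2\big)+\frac\ell4|\zeta|^2\,\psi(y_+,y_-/\zeta),
$$

$$
J_i=\tfrac12(\operatorname{Re}\lambda)|x_i|^2+(\operatorname{Im}\lambda)\operatorname{Re}(\mathfrak j\,\bar x_ix_{3-i})+2\varphi,\qquad i=1,2 .
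$$

Then $(F_+,F_-)=(\lambda y_+,\bar\lambda y_-)+\nabla\varphi$. This map vanishes at $0$ and commutes with rotations.

The two left sides of (18) are

$$
\Big(\lambda+\frac\ell4|\zeta|^2\Big)a_\pm+\Big(\bar\lambda+\frac\ell4\Big)\zeta\ \pm\ z_\pm\frac{\ell\zeta}4\Big(\frac1{\bar a_\pm}-\frac{\bar\zeta}{\bar a_\pm^2}\Big).
$$

By (17), the terms without $z_\pm$ sum to $-u+\eta\varepsilon|v|+O(\delta\varepsilon|v|)$. The coefficient of $z_\pm$ has modulus at least $\varepsilon|v|/2$. So (18) has a solution with $|z_\pm|\le2\eta+O(\delta)\le z_0$.

*Membership in the class.* The function $\varphi$ is convex, and $\operatorname{Re}\lambda\ge-\mu$ by (6). Hence $F$ is $\mu$-hypomonotone. Since $|\lambda|\le2\delta\ell$ and $\|\nabla^2\varphi\|\le\ell/2$, it is $\ell$-Lipschitz. The Hessian of $J_i$ in $x_i$ is at least $(\ell/16-|\lambda|)I\succ0$, which gives Assumption 1.

The average of the Jacobian along any segment has the form $\operatorname{diag}(\lambda,\bar\lambda+S)+S'$, where $S\succeq\frac\ell8I$ and

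$$\|S'\|\le\frac\ell4\Big(\frac{|\zeta|}{20}+2|\zeta|^2\Big)\le\frac{|v|}5 .$$

The block diagonal matrix has least singular value at least $|v|/2$. So the average has least singular value at least $|v|/4\ge1/R$, and $F$ is $R$-inverse Lipschitz.

*The quadratic case.* If $v<0$, then $f_i,\zeta,a_\pm$ are real. Take instead

$$(F_+,F_-)=\big(\lambda y_++zy_-,\ zy_++\tfrac\ell4y_-\big)$$

with real unknowns $\lambda,z$. By (17), the equations (18) read $\lambda a_\pm\pm z(a_\pm+\zeta)=|v|(1+O(\delta))$. Their solution satisfies $\lambda=|v|(1+O(\delta))$ and $z=O(\delta|v|)$.

Thus $F$ is symmetric, with spectrum in $[|v|/2,\ell]\subset[1/R,\ell]$. It is the pseudo-gradient of a quadratic potential game in $\Gamma(\ell,R,\mu)$. ∎

### Proof of Lemma 5

Put $\gamma_k=D^{m+1-k}$ for $k\le m+1$, and $b_{m+1}=\theta^2b_m$. Define $X_k=b_k\chi_{a_k}$ for $k\le m$, $X_{m+1}=b_m\chi_\Omega$, and

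$$
z_k=\sqrt{b_kX_k},\qquad X=\sum_{k=1}^mX_k=\operatorname{Re}G(\mathfrak j\omega),\qquad Z=\sum_{k=2}^{m+1}z_k .
$$

For $k\le m$, $z_k$ is the modulus of the $k$th anchor term of $G(\mathfrak j\omega)$. Also $z_{m+1}^2=\Omega^2\chi_\Omega$ and $Y=\sum_{k\ge2}X_k$. Since $\Omega\ge a_m$, we have $X_{m+1}\le X_m$. We will use

$$
Y\le2X,\qquad z_k\le\gamma_k|\omega|,\qquad\theta^2\sum_{k=2}^{m+1}\frac{\gamma_k^2}{b_k}\le\frac{2\gamma_2^2}{b_1}. \tag{19}
$$

*Admissibility.* All $a_k$ and $\Omega$ are at least $D^{-m}>2\sigma$, so $P$ is admissible. By (19), the constant term required in $M$ is at most $4A\sigma^2\gamma_2^2\le1\le b_1$. Hence $M$ is admissible too.

For $\operatorname{Re}s\ge-\sigma$ we have $|G'(s)|\le1+4\sum_{k\le m}\gamma_k\le8D^m$. Therefore $|G_\sigma-G(\mathfrak j\omega)|\le\Delta$, and $\operatorname{Re}G_\sigma\ge X-\Delta$.

*A bound on $Z$.* Let $2\le k\le m$. If $|\omega|\le a_k$, then $z_k\ge\gamma_k|\omega|/\sqrt2$, so $z_{k+1}\le z_k/2$. Otherwise $b_k\le2X_k$, so $z_{k+1}\le\theta(X_k+X_{k+1})/\sqrt2$. Summing gives $Z\le z_2+Z/2+\sqrt2\,\theta Y$. Hence

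$$
Z^2\le16\,\theta^2Y(b_1+Y). \tag{20}
$$

*A bound on $G_\sigma$.* We have $\omega^2=z_{m+1}^2+\chi_\Omega\omega^2$ and $|\omega|\le|G(\mathfrak j\omega)|$. Thus

$$|G_\sigma|\le z_1+Z+2\Delta+\sqrt{\chi_\Omega}\,|G_\sigma|.$$

By Young's inequality,

$$(1+\tau)|G_\sigma|^2\le(1+3\tau)b_1X+A_0\big(Z^2+4\Delta^2+\chi_\Omega|G_\sigma|^2\big).$$

Also $P\Omega^2\le A_0(Z^2+2\Delta^2)$. With $\nu'=\nu+\Delta$, these bounds and (20) give

$$
\Psi\ge\tau|G_\sigma|^2+\tau b_1X+T_1+\theta^2Y\,T_2, \tag{21}
$$

where

$$T_1=1-(1+4\tau)b_1\nu'-6A_0\Delta^2,\qquad T_2=A(X-\nu')-32A_0(b_1+Y).$$

*The term $T_1$.* Since $\Delta\le\tau/5$, we have $6A_0\Delta^2\le\tau$.

If $\nu\ge0$, then $b_1\le\theta$, $b_1\nu\le\bar\nu$ and $b_1\Delta\le\tau$. So $b_1\nu'\le1-9\tau$, and $T_1\ge4\tau$.

If $\nu<0$, then both $b_1/\theta$ and $b_1^2/\theta^2$ are at most $1+|\nu|b_1$. The first of these bounds gives $T_1\ge1-2\tau+|\nu|b_1$.

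In both cases, $T_1\ge\tau(1+b_1^2/\theta^2)$.

*The term $T_2$.* Note that $\nu'\le(1-9\tau)b_1$.

If $X\ge(1-8\tau)b_1$, then $X-\nu'\ge\tau X$ and $b_1+Y\le4X$. Hence $T_2\ge2A_0X\ge Y$.

Otherwise $1-\chi_{a_1}\ge8\tau$, so $X\ge X_1\ge8\tau\gamma_1^2\omega^2/b_1$. By (19),

$$\theta^2Y\le\frac{2\gamma_2^2\omega^2}{b_1}\le\frac X{4\tau D^2}=\frac{\tau X}{4A}.$$

In this case $Y\le2b_1$, so $T_2-Y\ge-2Ab_1$.

In both cases, $\tau b_1X+\theta^2YT_2\ge\theta^2Y^2$. Substituting in (21),

$$\Psi\ge\tau\big(|G_\sigma|^2+1+b_1^2/\theta^2\big)+\theta^2Y^2 .$$

Finally, $M^2/\theta^2\le3b_1^2/\theta^2+2A^2\theta^2Y^2$ and $2A^2\tau\ge3$, which proves the lemma. ∎
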